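# Superlinear Convergence of a Stabilized SQP Method: A Short Proof under a Range Condition, and a Counterexample without It

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stabilized sequential quadratic programming (SQP) methods are intended to converge rapidly on degenerate problems. In a 2014 report, Gill, Kungurtsev and Robinson state that their method `pdSQP2` converges superlinearly if the second derivatives are Lipschitz continuous and certain iterates accumulate at a point satisfying the second-order sufficient conditions. This statement is false in general: the rate can be at best linear on a strictly convex quadratic program with three variables. A short proof of superlinear convergence is given under one additional assumption, namely, that the Jacobian columns of the weakly active variables lie in the span of those of the free variables. This range condition follows from either strict complementarity or linear independence of the active constraint gradients, and the original proof uses it tacitly. The same argument gives superlinear convergence under the original assumptions alone if the linear system for the local direction is replaced by a strictly convex bound-constrained quadratic program. The only external result needed is Hoffman's error bound.

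**Key words.** Nonlinear programming, stabilized SQP, augmented Lagrangian, weakly active constraints, superlinear convergence.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction

The subject of this paper is the rate of convergence of a method for the problem

$$\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth.

Stabilized SQP was introduced by Wright [15]. The assumptions needed for its local convergence were weakened by Hager [9], Fernández and Solodov [4], and Izmailov and Solodov [14]. More recent work treats composite problems (Hang and Sarabi [11]) and the rate of the primal iterates (Wu, Wang and Hu [17]). These results concern iterations without a line search.

The algorithm `pdSQP2` of Gill, Kungurtsev and Robinson [6], which builds on [8], combines stabilized steps on an estimated active set with a line search on a primal-dual augmented Lagrangian. The main result of [6], Theorem 4.4, asserts superlinear convergence with neither a constraint qualification nor strict complementarity. Its proof uses nine lemmas, three preliminary theorems and an appendix. It also draws on estimates of Wright [16], a sensitivity theorem of Izmailov [13], and the convergence theorem of [14].

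The aim here is to give a simpler proof. The theorem cannot be proved exactly as stated, because it is false. The results are the following.

- If a range condition (Assumption 3.3) is added to the assumptions of [6], then the primal-dual iterates of `pdSQP2` converge with Q-order at least $1+\gamma$, where $\gamma\in(0,1)$ is the regularization exponent (Theorem 3.1). The proof consists of four short lemmas and one induction.
- Without the range condition, the convergence need not be even R-superlinear (Theorem 4.1). The gap is in [6, Lemma 4.7], where the multipliers of an equality-constrained problem are identified with those of (NP). This identification is valid near the solution if and only if the range condition holds.
- If the subproblem for the local direction is changed, then Q-order $1+\gamma$ is obtained under the assumptions of [6] alone (Theorem 4.2).

Three observations shorten the analysis. First, one inner product bounds the step, so no perturbation theory is needed. Second, descent and acceptance of the unit step follow from the same two inequalities, once the dual error is weighted by the regularization parameter. Third, the rate follows by summing the steps.

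The overall plan (identify the active set, accept the step, then use induction) is that of [6]. The identification rule is due to Facchinei, Fischer and Kanzow [3], and its combination with stabilized Newton steps to Wright [16]. The summation argument is standard for nonisolated solutions (see Fischer [5]). Other sources are credited where they are used. All statements about `pdSQP2` refer to the report [6]; no comparison is made with the text of its later revision [7].

Section 2 describes the method, and Section 3 contains the proof. Section 4 gives the counterexample and the modified method.

### 1.1. Notation and terminology

All norms are Euclidean, and $e$ is the vector of ones. For an index set $\mathcal I$, $[u]_{\mathcal I}$ is the corresponding subvector of $u$. The gradient of $f$ is $g(x)$, and the Jacobian of $c$ is $J(x)$. For $v=(x,y)$, $H(v)$ is the Hessian with respect to $x$ of the Lagrangian $f(x)-c(x)^Ty$, and

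$$z(v)=g(x)-J(x)^Ty,\qquad r(v)=\big\|\big(c(x),\,\min(x,z(v))\big)\big\|,$$

with the minimum taken componentwise. A *KKT pair* is a zero of $r$. A function written without an argument is evaluated at the current point $v$. A direction is written as $d=(p,q)$, with $\widehat v=(\widehat x,\widehat y)=v+d$.

## 2. The Primal-Dual SQP Method

This section lists every property of [6, Algorithms 1–5] that is used below. The constants satisfy $\nu>0$, $y_{\max}>0$, $\beta,\gamma,\epsilon_a\in(0,1)$, $0<\lambda<\min(\gamma,1-\gamma)$ and $0<\gamma_s<\frac12$. The termination tests are omitted, so that the method generates an infinite sequence $v_k=(x_k,y_k)$ with $x_k\ge0$.

The merit function is

$$M(v;y^E,\mu)=f(x)-c(x)^Ty^E+\frac1{2\mu}\|c(x)\|^2+\frac\nu{2\mu}\|c(x)+\mu(y-y^E)\|^2.$$

Its change along $d$ is modeled by $\mathcal Q(d)=\nabla M^Td+\frac12d^TBd$, where the symmetric matrix $B=B(v;\mu)$ is defined by

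$$d^TBd=p^TGp+\frac\nu\mu\|Jp+\mu q\|^2,\qquad G=H+\frac1\mu J^TJ.\tag{2.1}$$

The active set is estimated by

$$\mathcal A_\epsilon(v,\mu)=\big\{i:[x]_i\le\min\big(\epsilon_a,\max(\mu,r^\gamma)\big)\big\}.$$

Deleting the rows and columns of $G$ with indices in this set gives a matrix $G_\epsilon(v;\mu)$.

### 2.1. The parameters

Iteration $k$ involves a curvature estimate $\xi_k\ge0$ and a direction of negative curvature $s_k$. Both are zero if $G_\epsilon(v_k;\mu^R_{k-1})$ is positive semidefinite. Progress is measured by

$$\phi_{V,k}=\|c(x_k)\|+\beta\omega_k,\qquad\phi_{O,k}=\beta\|c(x_k)\|+\omega_k,$$

where $\omega_k=\max(\|\min(x_k,z(v_k))\|,\xi_k)$. With $r_k=r(v_k)$ and $\bar r_k=\max(r_k,\xi_k)$, these satisfy

$$\phi_{V,k},\ \phi_{O,k}\in[\beta\bar r_k,\,2\bar r_k].\tag{2.2}$$

The method maintains two positive bounds $\phi_V^{\max}$ and $\phi_O^{\max}$. If $\phi_{V,k}\le\frac12\phi_V^{\max}$, then $v_k$ is a *V-iterate* and $\phi_V^{\max}$ is halved. Failing that, if $\phi_{O,k}\le\frac12\phi_O^{\max}$, then $v_k$ is an *O-iterate* and $\phi_O^{\max}$ is halved. Let $\mathcal S$ be the set of indices of V- and O-iterates. For $k\in\mathcal S$,

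$$y_k^E=y_k,\qquad\mu_k^R=\begin{cases}\min(\mu_0^R,\bar r_k^{\,\gamma})&\text{if }\bar r_k>0,\\ \frac12\mu^R_{k-1}&\text{otherwise.}\end{cases}\tag{2.3}$$

For $k\notin\mathcal S$, it holds that $0<\mu_k^R\le\mu_{k-1}^R$, and $v_k$ is tested as an approximate minimizer of $M(\,\cdot\,;y^E_{k-1},\mu^R_{k-1})$ subject to $x\ge0$. An exact minimizer with $\xi_k=0$ passes this test. If the test is passed, then $y_k^E$ is the projection of $y_k$ onto $[-y_{\max},y_{\max}]^m$. Otherwise $y_k^E=y_{k-1}^E$.

### 2.2. The direction and step length

From here on, iteration $k$ uses $v=v_k$, $y^E=y_k^E$ and $\mu=\mu_k^R$. If $k\in\mathcal S$ and $G_\epsilon$ is positive definite, the *local direction* is computed as the unique solution of

$$\underset{d}{\text{minimize}}\;\;\mathcal Q(d)\quad\text{subject to}\quad[x+p]_{\mathcal A_\epsilon}=0.\tag{2.4}$$

It is selected as $d_k$ if

$$x+p\ge0,\qquad[\nabla\mathcal Q(d)]_{\mathcal A_\epsilon}\ge-r^\lambda e,\qquad\nabla M^Td<0.\tag{2.5}$$

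In all other cases $d_k$ is the *global direction*. This minimizes $\nabla M^Td+\frac12d^T\widehat Bd$ subject to $x+p\ge0$, where $\widehat B$ is a positive-definite modification of $B$.

The next iterate is $v_{k+1}=v_k+\alpha_k(d_k+s_k)$. Suppose that $s_k=0$, and that either $k\in\mathcal S$ or $B(v_k;\mu_{k-1}^R)$ is positive semidefinite. Then the line search returns $\alpha_k=1$ whenever $d=d_k$ satisfies

$$M(v+d)-M(v)\le\gamma_s\nabla M^Td.\tag{2.6}$$

When $y^E=y$, the model may be written as

$$M(v)+\mathcal Q(d)=f-c^Ty+z^Tp+\tfrac12p^THp+\frac1{2\mu}\|c+Jp\|^2+\frac\nu{2\mu}\|c+Jp+\mu q\|^2.\tag{2.7}$$

Its gradient with respect to $q$ vanishes if and only if

$$c+Jp+\mu q=0.\tag{2.8}$$

In that case, differentiating (2.7) and taking the inner product with $d$ gives

$$\nabla\mathcal Q(d)=(w,0),\qquad\nabla M^Td=w^Tp-d^TBd,\qquad\text{where }w=z+Hp-J^Tq.\tag{2.9}$$

## 3. Local Convergence

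Given a KKT pair $v^*=(x^*,y^*)$, let $\mathcal A=\{i:[x^*]_i=0\}$ and $\mathcal F=\{1,\dots,n\}\setminus\mathcal A$. The strongly and weakly active sets are $\mathcal A_+=\{i\in\mathcal A:[z(v^*)]_i>0\}$ and $\mathcal A_0=\mathcal A\setminus\mathcal A_+$. Define

$$\mathcal K=\{h\in\mathbb R^n:[h]_{\mathcal A_+}=0,\ [h]_{\mathcal A_0}\ge0\}.$$

**Definition 3.1.** *The KKT pair $v^*$ satisfies the* second-order sufficient conditions (SOSC) *if $h^TH(v^*)h>0$ for every nonzero $h\in\mathcal K$ with $J(x^*)h=0$.*

The first two assumptions are implied by Assumptions 4.1 and 4.2 of [6].

**Assumption 3.1.** *The functions $f$ and $c$ have locally Lipschitz continuous second derivatives.*

**Assumption 3.2.** *There is an infinite set $\mathcal S_*\subseteq\mathcal S$ along which $v_k$ converges to a KKT pair $v^*$ satisfying the SOSC.*

The third is the additional assumption.

**Assumption 3.3 (Range condition).** *Each column of $J(x^*)$ with index in $\mathcal A_0$ is a linear combination of the columns with indices in $\mathcal F$.*

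This holds under strict complementarity, because then $\mathcal A_0$ is empty. It also holds if the active constraint gradients are linearly independent, because then the free columns span $\mathbb R^m$. As it is unaffected by repeating an equality constraint, it can hold when both properties fail.

Its role is to relate the two sets

$$\mathcal Y_{\mathcal F}=\{y:[z(x^*,y)]_{\mathcal F}=0\},\qquad\mathcal Y=\{y\in\mathcal Y_{\mathcal F}:[z(x^*,y)]_{\mathcal A}\ge0\},$$

of which $\mathcal Y$ is the multiplier set of (NP). The elements of $\mathcal Y_{\mathcal F}$ are the vectors $y^*+\eta$ with $[J(x^*)^T\eta]_{\mathcal F}=0$. For small $\eta$, such a vector lies in $\mathcal Y$ if and only if $[J(x^*)^T\eta]_{\mathcal A_0}\le0$. Applying this to both $\eta$ and $-\eta$ shows that

$$\text{Assumption 3.3 holds}\iff\mathcal Y_{\mathcal F}\text{ and }\mathcal Y\text{ coincide near }y^*.\tag{3.1}$$

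Let $\delta(v)$ be the distance from $v$ to $\{x^*\}\times\mathcal Y$. The four lemmas below concern a single point rather than the sequence of iterates. In each, Assumption 3.1 holds, $v^*$ is a KKT pair satisfying the SOSC, and $v$ is any point sufficiently close to $v^*$ with $x\ge0$. The symbols $O$ and $o$ refer to $v\to v^*$.

The first lemma is a standard variant of a result of Debreu [1] (cf. [4, Proposition 1]).

**Lemma 3.1.** *There is a constant $\rho\ge2$ such that, for all $h\in\mathbb R^n$,*

$$\|h\|^2/\rho\le h^THh+\rho\|Jh\|^2+\rho\operatorname{dist}(h,\mathcal K)^2.\tag{3.2}$$

*If $0<\mu\le1/(2\rho)$ and $\|h\|_\mu^2=\|h\|^2+\|Jh\|^2/\mu$, then*

$$\|h\|_\mu^2/\rho\le h^TGh+\rho\operatorname{dist}(h,\mathcal K)^2.\tag{3.3}$$

**Proof.** If the first statement is false, there are points $v^j\to v^*$ and unit vectors $h^j$ that violate (3.2) with $\rho=j$. Any limit point $h$ of $\{h^j\}$ satisfies $h\in\mathcal K$, $J(x^*)h=0$ and $h^TH(v^*)h\le0$, contrary to the SOSC. The second statement follows because $\rho+1/(\rho\mu)\le1/\mu$. ∎

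The next result is a known error bound (see Hager and Gowda [10] and Wright [16]). A proof is included for completeness. It uses Hoffman's theorem [12]: *the distance from a point to a nonempty polyhedron, defined by a fixed system of linear equations and inequalities, is at most a constant times the norm of the constraint violations at that point.*

**Lemma 3.2.** *It holds that $r=O(\delta)$ and $\delta=O(r)$.*

**Proof.** The first estimate holds because $r$ is locally Lipschitz continuous and vanishes on $\{x^*\}\times\mathcal Y$. Let $(x^*,\bar y)$ be the point of this set nearest to $v$, and put $\bar z=z(x^*,\bar y)$ and $u=x-x^*$. Taylor expansion at $v$ gives

$$z-\bar z=Hu-J^T(y-\bar y)+O(\delta^2),\qquad c=Ju+O(\delta^2).\tag{3.4}$$

Let $b=\min(x,z)$. Each of $(x-b,\,z-b)$ and $(x^*,\bar z)$ is a pair of nonnegative orthogonal vectors. Hence $(u-b)^T(z-\bar z-b)\le0$, which implies $u^T(z-\bar z)\le O(r\delta)$. As $Ju=O(r+\delta^2)$, it follows from (3.4) that $u^THu\le O(r\delta+\delta^3)$.

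Near $v^*$ it holds that $[x]_{\mathcal A_+}=[b]_{\mathcal A_+}$, so $\operatorname{dist}(u,\mathcal K)=\|[x]_{\mathcal A_+}\|\le r$. The inequality (3.2) now gives $\|u\|^2=O(r\delta+\delta^3)$.

Finally, $[z]_{\mathcal F}=[b]_{\mathcal F}$, $z\ge b$ and $z(x^*,y)=z+O(\|u\|)$. Hoffman's theorem applied to $\mathcal Y$ gives $\|y-\bar y\|=O(r+\|u\|)$. Thus $\delta^2=O(r\delta+\delta^3)$, and $\delta=O(r)$ because $\delta\to0$. ∎

In the next two lemmas, $r>0$, $y^E=y$ and $\mu=r^\gamma$. Lemma 3.2 then gives $\mu=O(\delta^\gamma)$ and $\delta=o(\mu)$. If $\mathcal A_\epsilon=\mathcal A$, the optimality conditions for (2.4) are (2.8) together with

$$[w]_{\mathcal F}=0,\qquad[\widehat x]_{\mathcal A}=0.\tag{3.5}$$

**Lemma 3.3.** *If Assumption 3.3 holds and $d$ satisfies (2.8) and (3.5), then*

$$d=O(\delta),\qquad\widehat x\ge0,\qquad\delta(\widehat v)=O(\mu\delta).\tag{3.6}$$

**Proof.** Let $\widehat u=\widehat x-x^*=u+p$. By (2.8) and (3.4), $q=-J\widehat u/\mu+O(\delta)$. Substitution in the definition of $w$ gives

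$$w-\bar z=G\widehat u-J^T\zeta+O(\delta^2),\qquad\text{where }\zeta=y-\bar y+q+J\widehat u/\mu=O(\delta).$$

Take the inner product with $\widehat u$. As $\|J\widehat u\|\le\sqrt\mu\,\|\widehat u\|_\mu$ and $\delta\le\sqrt\mu$,

$$\widehat u^TG\widehat u=\widehat u^T(w-\bar z)+O\big(\sqrt\mu\,\delta\,\|\widehat u\|_\mu\big).\tag{3.7}$$

By (3.5), $\widehat u$ vanishes on $\mathcal A$ and $w-\bar z$ vanishes on $\mathcal F$. Hence $\widehat u^T(w-\bar z)=0$ and $\widehat u\in\mathcal K$, and (3.3) gives $\|\widehat u\|_\mu=O(\sqrt\mu\,\delta)$. In particular, $\widehat u=O(\delta)$ and $J\widehat u=O(\mu\delta)$, so $d=O(\delta)$. It follows that $[\widehat x]_{\mathcal F}>0$ and

$$z(\widehat v)=w+O(\delta^2),\qquad c(\widehat x)=-\mu q+O(\delta^2)=O(\mu\delta).\tag{3.8}$$

Consider the *reduced problem* obtained from (NP) by fixing $[x]_{\mathcal A}$ at zero. It has the form (NP) in the variables $[x]_{\mathcal F}$, satisfies the SOSC at $([x^*]_{\mathcal F},y^*)$, and has multiplier set $\mathcal Y_{\mathcal F}$. By (3.5) and (3.8), its residual at $([\widehat x]_{\mathcal F},\widehat y)$ is $O(\mu\delta)$. Lemma 3.2, applied to this problem, places $\widehat v$ within $O(\mu\delta)$ of a point of $\{x^*\}\times\mathcal Y_{\mathcal F}$. That point is near $v^*$, and so lies in $\{x^*\}\times\mathcal Y$ by (3.1). ∎

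The last sentence is the only use of the range condition. The next lemma shows that $M$ decreases by asymptotically at least half of $|\nabla M^Td|$, as in the classical unit-step argument for Newton-like methods (see [2]).

**Lemma 3.4.** *If $d$ satisfies (2.8), (3.6), $[w]_{\mathcal F}=0$ and $w^T\widehat x\le0$, then $d$ satisfies (2.5) and (2.6).*

**Proof.** As $w=z(\widehat v)+O(\delta^2)$ and $z(\widehat v)\ge-r(\widehat v)e$, it holds that $w\ge-O(\mu\delta)e\ge-r^\lambda e$. With (2.9) and (3.6), this gives the first two conditions of (2.5).

Define

$$E=\|p\|^2+\mu\delta^2>0,\qquad T=2\rho\|[x]_{\mathcal A_+}\|^2\ge0.$$

Then $\mu\delta=o(\sqrt E)$. Hence $\widehat u=\widehat x-x^*$ is $o(\sqrt E)$ by (3.6), and $u=\widehat u-p$ is $O(\sqrt E)$.

For $i\in\mathcal A_+$, $[w]_i$ has a positive limit and $[x]_i\to0$, so $[w]_i\ge2\rho[x]_i$. For $i\in\mathcal A_0$, $[w]_i[x]_i\ge-O(\mu\delta)\|u\|\ge-o(E)$. Therefore

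$$-w^Tp\ge w^Tx\ge T-o(E).\tag{3.9}$$

Next, $\delta\le\|d\|+\delta(\widehat v)$ implies $\delta\le2\|d\|$. As $\mu q=-(c+Jp)$, it follows that $E=O(\|p\|_\mu^2+\|c\|^2/\mu)$. Moreover, $-p=u-\widehat u$ gives

$$\rho\operatorname{dist}(-p,\mathcal K)^2\le\rho\big(\|[x]_{\mathcal A_+}\|+\|\widehat u\|\big)^2\le T+o(E).$$

By (2.1), (2.8), and (3.3) with $h=-p$, there is a constant $\kappa>0$ such that

$$d^TBd=p^TGp+\nu\|c\|^2/\mu\ge\kappa E-T-o(E).\tag{3.10}$$

Adding (3.9) and (3.10) and using (2.9) gives $\nabla M^Td\le-\frac12\kappa E<0$, which completes (2.5).

The right-hand side of (2.7) is obtained from $M(v+d)$ by replacing the Lagrangian by its second-order expansion, and $c(x+p)$ by $c+Jp$. The first replacement has error $O(\|p\|^3)$. The second changes vectors of size $O(\delta)$ by $O(\|p\|^2)$. The total error is therefore $O(\delta\|p\|^2/\mu)=o(E)$. By (2.9) and (3.9),

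$$M(v+d)-M(v)=\mathcal Q(d)+o(E)=\tfrac12\nabla M^Td+\tfrac12w^Tp+o(E)\le\tfrac12\nabla M^Td+o(E).$$

This implies (2.6), because $\gamma_s<\frac12$ and $\nabla M^Td\le-\frac12\kappa E$. ∎

It remains to show that one such step leads to another.

**Theorem 3.1.** *Under Assumptions 3.1–3.3, the iterates of* `pdSQP2` *have the following properties.*

(i) *$v_k\to v^*$ and $\|v_{k+1}-v^*\|=O(\|v_k-v^*\|^{1+\gamma})$.*

(ii) *For all large $k$, $v_k$ is a V-iterate, $\mathcal A_\epsilon(v_k,\mu_k^R)=\mathcal A$, $s_k=0$ and $\alpha_k=1$. The local direction is selected unless $v_k=v^*$.*

(iii) *For all large $k$, $[x_k]_{\mathcal A}=0$. Unless $v_k=v^*$, $d_k$ is the stabilized SQP step for the reduced problem, with parameter $r_k^\gamma$.*

**Proof.** At the $j$th V-iterate, $\phi_{V,k}=O(2^{-j})$, and likewise for O-iterates. By (2.2), $\bar r_k\to0$ along $\mathcal S$. As $\mu_k^R\le\max(\bar r_k^{\,\gamma},\frac12\mu_{k-1}^R)$ on the infinite set $\mathcal S$, and $\mu_k^R\le\mu_{k-1}^R$ elsewhere, it follows that $\mu_k^R\to0$.

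Write $\delta_k=\delta(v_k)$. Suppose that $k\ge k_0$ and $\|v_k-v^*\|\le\varepsilon$, with $k_0$ sufficiently large and $\varepsilon$ sufficiently small. Let $\mu$ be either $\mu_{k-1}^R$ or $\mu_k^R$. For $i\in\mathcal A$, Lemma 3.2 gives $[x_k]_i\le\delta_k\le\min(\epsilon_a,r_k^\gamma)$. For $i\in\mathcal F$, $[x_k]_i>\max(\mu,r_k^\gamma)$. Thus $\mathcal A_\epsilon(v_k,\mu)=\mathcal A$, and $G_\epsilon(v_k;\mu)$ is positive definite by (3.3). In particular, $\xi_k=0$ and $s_k=0$.

Suppose in addition that $k\in\mathcal S$. If $r_k>0$, then $\mu_k^R=r_k^\gamma$ by (2.3), and Lemmas 3.3 and 3.4 show that the local direction is selected with $\alpha_k=1$. By (3.6) and Lemma 3.2, there is a constant $C$ such that, after reducing $\varepsilon$ if necessary,

$$\|v_{k+1}-v_k\|\le C\delta_k,\qquad\delta_{k+1}\le C\delta_k^{1+\gamma}\le\tfrac12\delta_k,\qquad r_{k+1}\le\tfrac14\beta r_k.\tag{3.11}$$

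If $r_k=0$, then $\delta_k=0$, and $\nabla M^Td=z^T(x+p)\ge0$ whenever $x+p\ge0$. The local direction is rejected, the global direction is zero, and (3.11) again holds.

Define $\Phi_k=\|v_k-v^*\|+2C\delta_k$. By Assumption 3.2, some $k\in\mathcal S$ with $k\ge k_0$ satisfies $\Phi_k\le\varepsilon$. For any such $k$, (3.11) gives $\Phi_{k+1}\le\Phi_k\le\varepsilon$, so that $\xi_{k+1}=0$. By (2.2) and (3.11), each of the two progress measures then satisfies

$$\phi_{k+1}\le2r_{k+1}\le\tfrac12\beta r_k\le\tfrac12\phi_k.$$

The inequality that placed $k$ in $\mathcal S$ therefore holds at $k+1$ with its halved bound, and $k+1\in\mathcal S$.

By induction, (3.11) holds and $\Phi_k$ is nonincreasing for all large $k$. As $\Phi_k\to0$ along $\mathcal S_*$, the whole sequence converges to $v^*$, and

$$\|v_{k+1}-v^*\|\le\sum_{j>k}C\delta_j\le2C\delta_{k+1}\le2C^2\|v_k-v^*\|^{1+\gamma}.$$

This proves (i). Consequently $\phi_{V,k}=o(2^{-k})$. As $\phi_V^{\max}$ is at most halved in each iteration, all late iterates are V-iterates. If $r_k=0$ at a late iterate, the sequence is constant from then on, so $v_k=v^*$. This proves (ii).

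Finally, a unit local step gives $[x_{k+1}]_{\mathcal A}=0$. Thereafter $[p]_{\mathcal A}=0$, and (2.8) and $[w]_{\mathcal F}=0$ are the stabilized SQP equations for the reduced problem, whose bounds are inactive. This proves (iii). ∎

## 4. Convergence without the Range Condition

If Assumption 3.3 fails, then (3.1) provides points $v=(x^*,y)$ arbitrarily close to $v^*$ with $y\in\mathcal Y_{\mathcal F}\setminus\mathcal Y$. At these points $r>0$, but the local direction is zero. The range condition is therefore necessary for the conclusion of Lemma 3.3. The following example shows that the difficulty can persist throughout a run of the algorithm.

### 4.1. A counterexample

Let $x^*=(0,0,1)$, and consider (NP) with

$$f(x)=\tfrac12\|x-x^*\|^2,\qquad c(x)=\big([x]_1-[x]_2,\ [x]_3-1\big).\tag{4.1}$$

Here $H=I$ and $z(x^*,y)=(-[y]_1,[y]_1,-[y]_2)$. Thus $\mathcal Y=\{0\}$, whereas $\mathcal Y_{\mathcal F}=\mathbb R\times\{0\}$. The function $M$ is a strictly convex quadratic with Hessian $B$. Hence $\xi_k=0$ and $s_k=0$ for all $k$, and $B$ needs no modification.

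**Theorem 4.1.** *Apply* `pdSQP2` *to (4.1) with $\widehat B=B$ and $0<\mu_0^R\le\frac12-\gamma_s$. Start from $x_1=(0,0,1+\bar a)$ and $y_1=y_0^E=\bar ae$, where $\bar a=\min(\epsilon_a,y_{\max})$. Then Assumptions 3.1 and 3.2 hold with $v^*=(x^*,0)$, but*

$$\limsup_{k\to\infty}\|v_k-v^*\|^{1/k}\ge\tfrac12.$$

**Proof.** For $a=(a_1,a_2)$ with $0<a\le\bar ae$, and $\chi\in\{0,1\}$, let $v(a,\chi)$ be the point with $x=(\chi a_1,0,1+a_2)$ and $y=a$. At this point,

$$c=(\chi a_1,a_2),\qquad z=\big((\chi-1)a_1,\,a_1,\,0\big),\qquad r=\|a\|.$$

Suppose that $v_k=v(a,\chi)$ and $0<y_k^E\le\bar ae$, as is true for $k=1$. Put $\mu=\mu_k^R\le\mu_0^R$ and $\theta=\mu/(1+\mu)$. The main step is to show that

$$v_{k+1}=\begin{cases}v\big((a_1,\theta a_2),0\big)&\text{if }k\in\mathcal S,\\ v(\theta y_k^E,1)&\text{if }k\notin\mathcal S.\end{cases}\tag{4.2}$$

Then $y_{k+1}^E$ is either $y_{k+1}$ or $y_k^E$, so (4.2) holds for every $k$ by induction.

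Let $k\in\mathcal S$. As $a_1\le\min(\epsilon_a,r^\gamma)$, it holds that $\mathcal A_\epsilon=\{1,2\}$. The step $d$ to $v((a_1,\theta a_2),0)$ is nonzero and satisfies (2.8) and (3.5) with $w=(-a_1,a_1,0)$. It is therefore the local direction. It is feasible, and $w\ge-r^\lambda e$ because $a_1\le\min(1,r)$. Moreover,

$$w^Tp=\chi a_1^2\le\|Jp\|^2\le\mu\,d^TBd,$$

so (2.9) gives $\nabla M^Td\le-(1-\mu)d^TBd<0$. Thus $d$ is selected. The unit step is accepted because

$$M(v+d)-M(v)-\gamma_s\nabla M^Td\le\big(\tfrac12-(1-\gamma_s)(1-\mu)\big)d^TBd\le0.$$

Let $k\notin\mathcal S$. At $v(\theta y^E,1)$ it holds that $c+\mu(y-y^E)=0$, so that $\nabla M=(z,0)$ there, with $\min(x,z)=0$. This point is therefore the minimizer of $M$ subject to $x\ge0$, and the global direction $d$ leads to it. Optimality gives $\nabla\mathcal Q(d)^Td\le0$, and hence $M(v+d)-M(v)\le\frac12\nabla M^Td\le\gamma_s\nabla M^Td$. The unit step is accepted, which completes the proof of (4.2).

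The set $\mathcal S$ is infinite. Otherwise, every late iterate would minimize the preceding merit function exactly, giving $y_k^E=y_k$ and $y_{k+1}\le\frac12y_k$. Then $\phi_{V,k}\to0$ with $\phi_V^{\max}$ fixed, which would produce another V-iterate. As in the proof of Theorem 3.1, $r_k=\|y_k\|$ tends to zero along $\mathcal S$. Hence Assumption 3.2 holds with $\mathcal S_*=\mathcal S$.

By (4.2), an iteration in $\mathcal S$ does not change the positive number $[y_k]_1$. As this number tends to zero along $\mathcal S$, infinitely many indices lie outside $\mathcal S$. At each of them,

$$\|v_k-v^*\|\ge r_k\ge\tfrac12\phi_{V,k}>\tfrac14\phi_V^{\max},$$

and $\phi_V^{\max}$ is at least $2^{-k}$ times its initial value. ∎

The remaining requirement of [6, Assumption 4.2] is that the SOSC hold on a compact neighborhood of $y^*$ relative to $\mathcal Y$. Here $\mathcal Y=\{0\}$ is itself such a neighborhood. The parameter values in [6, Table 1] satisfy the restriction on $\mu_0^R$. Thus [6, Theorem 4.4] fails whether "superlinear" is understood in the Q- or the R-sense.

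### 4.2. A modified local direction

In the example, the local step holds both weakly active variables at zero, and so cannot correct a multiplier of the wrong sign. The remedy is to penalize the active variables instead of fixing them.

Suppose that $k\in\mathcal S$ and $G_\epsilon$ is positive definite. Let $P$ be the diagonal projection onto the coordinates in $\mathcal A_\epsilon$. Let $\sigma$ be the least of $1,2,4,\dots$ for which $G+\sigma P-I/\sigma$ is positive semidefinite. A Schur complement argument shows that $\sigma$ exists. Replace (2.4) by

$$\underset{d}{\text{minimize}}\;\;\mathcal Q(d)+\tfrac12\sigma\|P(x+p)\|^2\quad\text{subject to}\quad P(x+p)\ge0,\tag{4.3}$$

which is strictly convex by (2.1). The rest of the algorithm, including (2.5), is unchanged. Adding a multiple of $P$ to the Hessian is a convexification device of Gill and Robinson [8]. In (4.3) the added term is centered at the bounds rather than at the current point.

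**Theorem 4.2.** *If the local direction is defined by (4.3), then parts* (i) *and* (ii) *of Theorem 3.1 hold under Assumptions 3.1 and 3.2 alone.*

**Proof.** The proof of those parts uses only that the local direction satisfies the hypotheses of Lemma 3.4. It suffices to verify them for $v$ near $v^*$, with $r>0$, $y^E=y$, $\mu=r^\gamma$ and $\mathcal A_\epsilon=\mathcal A$.

As $\operatorname{dist}(h,\mathcal K)\le\|Ph\|$, (3.3) implies that $\sigma\le2\rho$. The optimality conditions for (4.3) are (2.8) and

$$[w]_{\mathcal F}=0,\qquad\min\big([\widehat x]_{\mathcal A},\,[w+\sigma\widehat x]_{\mathcal A}\big)=0.\tag{4.4}$$

In the notation of Lemma 3.3, they give

$$\widehat u^T(w-\bar z)\le w^T\widehat x=-\sigma\|P\widehat u\|^2\le0.$$

The identity (3.7), whose derivation used only (2.8) and (3.4), then yields

$$\widehat u^T(G+\sigma P)\widehat u\le O\big(\sqrt\mu\,\delta\,\|\widehat u\|_\mu\big).$$

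The left-hand side is at least $\|\widehat u\|^2/(2\rho)$, and also at least $\|J\widehat u\|^2/\mu-\|H\|\,\|\widehat u\|^2$. It is therefore at least a fixed positive multiple of $\|\widehat u\|_\mu^2$, so $\|\widehat u\|_\mu=O(\sqrt\mu\,\delta)$. As in Lemma 3.3, it follows that $d=O(\delta)$, $\widehat x\ge0$, and (3.8) holds.

Now consider (NP) with the objective $f(x)+\frac12\sigma\|Px\|^2$. As $Px^*=0$, this problem has the same multiplier set $\mathcal Y$ at $x^*$ and satisfies the SOSC at $v^*$. By (3.8) and (4.4), its residual at $\widehat v$ is $O(\mu\delta)$. Lemma 3.2, applied for each of the finitely many possible values of $\sigma$, gives $\delta(\widehat v)=O(\mu\delta)$. ∎

## 5. Conclusions

With the range condition added to the assumptions of [6], the superlinear convergence of `pdSQP2` follows from a coercivity inequality, an error bound, a step estimate and a line-search estimate. The range condition cannot be omitted for the original algorithm. It can be omitted if the local direction is computed from (4.3), at the cost of solving a convex bound-constrained quadratic program instead of a linear system. Whether the full sequence of the original algorithm must converge at some slower rate when the range condition fails is not settled here.
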